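# Multitasking Bandits: Minimax Regret to Within a Single Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multitasking bandit* problem an agent takes $B$ of $n$ actions at each of $T$ rounds, keeps the best of their rewards, and is compared with the best single action in hindsight. With full feedback, Falck showed that 'Follow the Perturbed Multiple Leaders' (**FPML**) has regret $O(T^{1/(B+1)}(\log n)^{B/(B+1)})$. Later work reached $O(\log n)$ with two actions and different algorithms. How much is each further action worth? We determine the minimax regret up to an additive error of $1$ for all $2\le B\le n$. If $\eta>0$ solves $e^\eta=1+B\eta$, then once $T$ exceeds a polylogarithmic function of $n$, the minimax regret lies between $(\ln n)/\eta-1$ and $(\ln n)/\eta$. The upper bound is achieved by **FPML** itself, run at the constant rate $\eta$. The lower bound comes from a random environment that stops when some action reaches a moving barrier. We also find the order and the leading constant of the regret against the best set of $N<B$ actions.

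# Chapter 1: Introduction

Someone facing a stream of computational tasks can often run several solvers on each task and keep the best answer. Every extra solver costs time or hardware, so it is useful to know what it buys.

The multitasking bandit problem of Falck [Fal22] models this situation. An agent chooses up to $B$ actions per round and is paid the largest of their rewards, while its benchmark is restricted to one fixed action. The main theorem of that work says that, with full feedback, **FPML** has expected regret
$$O\big(T^{1/(B+1)}(\log n)^{B/(B+1)}\big).\tag{1.1}$$
In this work we replace (1.1) by a bound that, except over very short horizons, no algorithm can improve by more than one round's reward.

## 1.1 Contributions and structure

For $\beta>1$ let $\eta(\beta)$ be the positive solution of $e^\eta=1+\beta\eta$. All our results concern full feedback.

- We prove that for $B\ge2$, **FPML** with rate $\eta(B)$ has expected regret at most $(\ln n)/\eta(B)$ at every horizon (Theorem 3.4).
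- We prove a matching lower bound. For all $2\le B\le n$ and all $T$ beyond a threshold of order $(\log n\log\log n)^2$,
$$\frac{\ln n}{\eta(B)}-1\ \le\ \text{minimax regret}\ \le\ \frac{\ln n}{\eta(B)}.$$
This is our main result (Theorem 4.6). For $B\le n/2$ we also find the order at every horizon (Proposition 4.7).
- We show that the long-horizon minimax regret against sets of size $N$ is $\Theta(N\log(n/N)/\log(B/N))$ throughout $N<B\le n/2$. It is asymptotic to $N\ln(n/N)/\eta(B/N)$ whenever $\log(2B/N)=o(\log(n/N))$ (Theorems 3.6 and 4.9).

Chapter 2 fixes the setting. Chapters 3 and 4 give the upper and lower bounds, and Chapter 5 lists what remains open. Three technical proofs are in Appendix A.

## 1.2 Related work

The bound (1.1) also appears in Falck and Orton [FO22]. They prove a lower bound of $\Omega(\log n)$ for constant $B$ and point out the gap between the two.

The closest work is that of Bhaskara et al. [Bha+23], who show that the better of two independently perturbed leaders has regret $O(\log n)$. Di Gregorio et al. [DiG+26] obtain the same order using two samples from exponential weights, and extend it to scarce or noisy comparisons. Independence of $T$, and the order $\Theta(\log n)$ for fixed $B$, are therefore known. These results determine the regret only up to a constant factor, and their upper bounds do not improve as $B$ grows. Our contributions are the dependence on $B$, the exact leading constant, the additive error of $1$, and the optimality of **FPML**.

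Mistake bounds of order $\log n/\log B$ occur in list prediction when some hypothesis is always correct; see for example Joshi et al. [Jos+25]. We make no such assumption. When only the chosen actions' rewards are observed, Guan [Gua26] shows that the minimax regret is $\Theta(\frac{n-B}{n}\min\{T,n/B\})$.

For benchmarks of size $N$, Falck [Fal22] treats each $N$-set as a 'super-action'. Combining that device with [Bha+23] gives regret $O(\log\binom nN)$ when $B\ge2N$. Our bounds cover every $B>N$ and identify the dependence on $B/N$.

## 1.3 Attribution

Several ingredients are borrowed. Comparing the best of several actions with a leader that sees one round ahead, one reward level at a time, is the strategy of [Bha+23]. The potential view of perturbed leaders [KV05] is developed in [Abe+14]. The uniform variables in Lemma 3.1 are those of priority sampling [DLT07].

The number $\eta(B)$ is a Lundberg adjustment coefficient from ruin theory. Stopped random walks serve as adversaries in [AWY08], and our barrier is modelled on the threshold rule for the Cayley–Moser stopping problem [Mos56]. The partition into blocks in Lemma 4.8 follows [SG08; Fal22].

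## 1.4 Notation

| Symbol | Meaning |
|---|---|
| $\mathscr A$, $n$ | Action set and its size |
| $T$, $B$, $N$ | Horizon, budget and benchmark size |
| $r_t(a)\in[0,1]$ | Reward of action $a$ at round $t$ |
| $r_t(S)$ | $\max_{a\in S}r_t(a)$ |
| $R_t(\cdot)$ | $\sum_{s\le t}r_s(\cdot)$, with $R_0=0$ |
| $H_n$ | $1+\frac12+\dots+\frac1n$ |

# Chapter 2: Background

## 2.1 Overview

**Definition 2.1.** An *environment* fixes rewards $r_t(a)\in[0,1]$ for all $t\le T$ and $a\in\mathscr A$. At round $t$ a randomized algorithm chooses $S_t\subseteq\mathscr A$ with $|S_t|\le B$, earns $r_t(S_t)$, and then observes all of $r_t$. Its *$N$-regret* is
$$\mathscr R_N:=\max_{|S|=N}R_T(S)-\sum_{t=1}^Tr_t(S_t).$$

**Definition 2.2.** The *minimax $N$-regret* $V_N(T,n,B)$ is the infimum over algorithms of the supremum over environments of $\mathbb E[\mathscr R_N]$. We write $V_N(\infty,n,B):=\sup_TV_N(T,n,B)$.

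To bound $V_N$ from below, it suffices to bound every algorithm's expected regret in an environment drawn at random before play begins.

## 2.2 Follow the Perturbed Multiple Leaders

> **Algorithm 1: FPML($\varepsilon$)** [Fal22]
>
> At each round $t$:
> 1. Draw independent exponential variables $p_t(a)$ of rate $\varepsilon$, one for each action.
> 2. Let $S_t$ consist of the $B$ actions with the largest values of $R_{t-1}(a)+p_t(a)$.

Falck derives (1.1) by optimizing $\varepsilon$ in the bound
$$\mathbb E[\mathscr R_1]\le\frac{\ln n}{\varepsilon}+T(1-e^{-\varepsilon})^B.\tag{2.1}$$

## 2.3 The critical rate

The equation defining $\eta=\eta(\beta)$ can be written as
$$\int_0^1e^{\eta s}\,ds=\beta.\tag{2.2}$$
The integral increases with $\eta$ and lies between $e^{\eta/2}$ and $e^\eta$. Hence $\eta(\beta)$ is well defined and increasing, and
$$\ln\beta\le\eta(\beta)\le2\ln\beta.\tag{2.3}$$
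As $\beta\to\infty$ we have $\eta(\beta)=\ln\beta+\ln\ln\beta+o(1)$. For $B=2,3,4$, the values of $1/\eta(B)$ are approximately $0.796$, $0.525$ and $0.428$.

# Chapter 3: Upper Regret Bounds

## 3.1 A new analysis of FPML

We show that the second term of (2.1) can be deleted when $\varepsilon\le\eta(B)$. Fix $2\le B\le n$ and $0<\varepsilon\le\eta(B)$. Let $p(a)$, $a\in\mathscr A$, be independent exponentials of rate $\varepsilon$. For $x\in\mathbb R^{\mathscr A}$ put
$$\Phi(x):=\mathbb E\max_a\big(x(a)+p(a)\big),$$
and let $S(x)$ be the random set of the top $B$ actions under $x+p$. Ties have probability zero.

We first treat rewards in $\{0,1\}$.

**Lemma 3.1.** *For every $x$ and every $C\subseteq\mathscr A$,*
$$\Phi(x+\mathbf 1_C)-\Phi(x)\le\mathbb P\big(S(x)\cap C\ne\emptyset\big).$$

*Proof.* The claim is trivial if $C$ is empty. It is also trivial if fewer than $B$ actions lie outside $C$, since then the right side is $1$. Assume neither case holds.

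The variables $U_a:=e^{-\varepsilon(x(a)+p(a))}$ are independent, and $U_a$ is uniform on $[0,c_a]$, where $c_a:=e^{-\varepsilon x(a)}$. For $v\ge0$ define
$$G(v):=\mathbb P\Big(\min_{a\in C}U_a<v\Big)=1-\prod_{a\in C}(1-v/c_a)_+.$$
A product of nonnegative, nonincreasing convex functions is nonincreasing and convex. So $G$ is nondecreasing and concave.

Let $D_1<\dots<D_B$ be the $B$ smallest values of $U_a$ with $a\notin C$. The set $S(x)$ meets $C$ exactly when $\min_{a\in C}U_a<D_B$. By independence,
$$\mathbb P\big(S(x)\cap C\neq\emptyset\big)=\mathbb E\,G(D_B).\tag{3.1}$$

Let $M$ and $M'$ be the maxima of $x+p$ over $C$ and over its complement. Then
$$\max(M+1,M')-\max(M,M')=\int_0^1\mathbf 1\{M+s>M'\}\,ds.$$
The event $M+s>M'$ is the event $\min_{a\in C}U_a<e^{\varepsilon s}D_1$. Taking expectations gives
$$\Phi(x+\mathbf 1_C)-\Phi(x)=\int_0^1\mathbb E\,G(e^{\varepsilon s}D_1)\,ds.\tag{3.2}$$

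Now condition on the set $J$ of actions attaining $D_1,\dots,D_{B-1}$ and on all values $U_a$ with $a\notin J\cup C$. This determines $D_B$. The only constraint on the values in $J$ is that each is below $D_B$, so they are conditionally independent and uniform on the intervals $[0,\min(c_a,D_B)]$. The minimum of $B-1$ independent uniforms on $[0,D_B]$ has mean $D_B/B$, and shortening the intervals can only reduce it. Therefore $\mathbb E[D_1\mid D_B]\le D_B/B$.

By Jensen's inequality and (2.2),
$$\int_0^1\mathbb E\big[G(e^{\varepsilon s}D_1)\mid D_B\big]\,ds\le G\Big(\frac{D_B}{B}\int_0^1e^{\varepsilon s}\,ds\Big)\le G(D_B).$$
Take expectations and compare (3.1) with (3.2). ∎

General rewards follow by splitting into level sets.

**Lemma 3.2.** *For every $x$ and every $r\in[0,1]^{\mathscr A}$, we have $\Phi(x+r)-\Phi(x)\le\mathbb E\,r(S(x))$.*

*Proof.* Put $C_s:=\{a:r(a)>s\}$, so that $r=\int_0^1\mathbf 1_{C_s}\,ds$. By convexity of $\Phi$ and Lemma 3.1,
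$$\Phi(x+r)-\Phi(x)\le\int_0^1\big(\Phi(x+\mathbf 1_{C_s})-\Phi(x)\big)\,ds\le\int_0^1\mathbb P\big(r(S(x))>s\big)\,ds=\mathbb E\,r(S(x)).\qquad∎$$

**Proposition 3.3.** *For $0<\varepsilon\le\eta(B)$ and every $T$, **FPML**($\varepsilon$) satisfies $\mathbb E[\mathscr R_1]\le(H_n-1)/\varepsilon$.*

*Proof.* Apply Lemma 3.2 with $x=R_{t-1}$ and $r=r_t$, and sum over $t$. The expected total reward is at least $\Phi(R_T)-\Phi(0)$. Considering only the best action gives $\Phi(R_T)\ge\max_aR_T(a)+1/\varepsilon$. The expected maximum of $n$ independent exponentials of rate $\varepsilon$ is $\Phi(0)=H_n/\varepsilon$. ∎

### 3.1.1 Choosing the perturbation rate

We take the largest permitted rate, which depends on neither $T$ nor $n$.

**Theorem 3.4.** *For all $2\le B\le n$ and all $T$, **FPML**($\eta(B)$) satisfies*
$$\mathbb E[\mathscr R_1]\le\frac{H_n-1}{\eta(B)}\le\frac{\ln n}{\eta(B)}.$$

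*Proof.* Use Proposition 3.3 and $H_n\le1+\ln n$. ∎

*Remark.* Since the perturbations are redrawn each round, Lemma 3.2 can be applied conditionally on the past. The theorem therefore also holds when $r_t$ may depend on $S_1,\dots,S_{t-1}$.

## 3.2 Higher-order regret bounds

Let $1\le N<B\le n$. Write $\beta:=B/N=m+\theta$, with $m\ge1$ an integer and $0\le\theta<1$, and put $\eta:=\eta(\beta)$. Note that $\theta N$ is an integer. We run exponential weights [LW94] over super-actions and spend the leftover budget on part of one more sample.

> **Algorithm 2**
>
> At each round $t$:
> 1. Let $q_t(S)\propto e^{\eta R_{t-1}(S)}$ be a distribution on the $N$-subsets of $\mathscr A$.
> 2. Draw $Q_1,\dots,Q_{m+1}$ independently from $q_t$.
> 3. Draw a uniformly random subset $J\subseteq Q_{m+1}$ of size $\theta N$.
> 4. Play $S_t:=Q_1\cup\dots\cup Q_m\cup J$.

**Lemma 3.5.** *For all $y\in[0,1]$,*
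$$1-(1-y)^m(1-\theta y)\ \ge\ \frac1\eta\ln\big(1+(e^\eta-1)y\big).$$

*Proof.* Let $f$ be the left side minus the right side, so $f(0)=f(1)=0$. Since $e^\eta-1=\beta\eta$, the derivative $f'(y)$ has the sign of $P(y)-\beta$, where
$$P(y):=(1+\beta\eta y)(1-y)^{m-1}\big(\beta-(m+1)\theta y\big).$$
On $[0,1)$ this is a product of positive affine functions, so it is log-concave. As $P(0)=\beta$, the set $\{P\ge\beta\}$ is an interval containing $0$. Thus $f$ is first nondecreasing and then decreasing, which gives $f\ge0$. ∎

**Theorem 3.6.** *For every $T$, Algorithm 2 satisfies*
$$\mathbb E[\mathscr R_N]\le\frac{\ln\binom nN}{\eta(B/N)}.$$
*This remains true if each $r_t$ is an arbitrary monotone submodular set function with values in $[0,1]$.*

*Proof.* Fix $t$, condition on the $Q_i$, and put $Q:=Q_1\cup\dots\cup Q_m$. Add the elements of $Q_{m+1}$ to $Q$ in a fixed order and record their marginal rewards. By submodularity, $r_t(Q\cup J)-r_t(Q)$ is at least the sum of the recorded marginals of the elements of $J$. Each element lies in $J$ with probability $\theta$, so
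$$\mathbb E_J\,r_t(S_t)\ge(1-\theta)r_t(Q)+\theta r_t(Q\cup Q_{m+1})\ge(1-\theta)\max_{i\le m}r_t(Q_i)+\theta\max_{i\le m+1}r_t(Q_i).$$
Let $y_s:=q_t\{S:r_t(S)>s\}$. Averaging over the $Q_i$ and using Lemma 3.5,
$$\begin{aligned}\mathbb E\,r_t(S_t)&\ge\int_0^1\big[1-(1-y_s)^m(1-\theta y_s)\big]\,ds\\&\ge\int_0^1\frac1\eta\ln\sum_Sq_t(S)e^{\eta\mathbf 1\{r_t(S)>s\}}\,ds\ \ge\ \frac1\eta\ln\sum_Sq_t(S)e^{\eta r_t(S)}.\end{aligned}$$
The last step is convexity of log-sum-exp. Summed over $t$, the right side telescopes to
$$\frac1\eta\ln\sum_Se^{\eta R_T(S)}-\frac1\eta\ln\binom nN\ \ge\ \max_{|S|=N}R_T(S)-\frac1\eta\ln\binom nN.\qquad∎$$

Algorithm 2 keeps $\binom nN$ weights, so its running time is polynomial for fixed $N$ but not in general.

# Chapter 4: Lower Regret Bounds

Suppose each action is rewarded independently with a small probability $\delta$. No algorithm then earns more than $B\delta$ per round in expectation. Each action eventually falls behind this pace, but the luckiest of the $n$ actions may first run well ahead of it. Our environment ends all rewards when this lead is close to its peak.

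## 4.1 A stopped environment

Fix $2\le B\le n$ and a parameter $0<\kappa\le1/10$. Put
$$\eta:=\eta(B),\qquad\lambda:=e^\eta=1+B\eta,\qquad\delta:=\frac{\kappa}{B\eta},\qquad b:=1+\kappa=1-\delta+\delta\lambda.$$
Since $e^{5/4}<7/2$, we have $\eta\ge\eta(2)>5/4$. Consequently
$$\lambda>\frac72,\qquad\delta\le\frac1{25},\qquad\frac{\lambda}{B(1-\delta)}=\frac{\eta+1/B}{1-\delta}\le\frac32\eta.\tag{4.1}$$

Let $X_t$ be a random walk from $X_0=0$ with independent $\mathrm{Bern}(\delta)$ steps. Starting from the sure event $E_0$, define recursively
$$u_t:=\mathbb E[\lambda^{X_t}\mid E_t],\qquad\ell_t:=\min\{\ell\in\mathbb Z:\lambda^\ell>nu_t/B\},\qquad E_{t+1}:=E_t\cap\{X_{t+1}<\ell_t\}.$$
Thus $(\ell_t)$ is a deterministic barrier, and $E_t$ says that the walk has not yet reached it. Because $u_t\ge1$ and $n\ge B$, every $\ell_t$ is at least $1$. So $E_t$ contains $\{X_t=0\}$ and has positive probability.

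**Lemma 4.1.** *The sequence $(\ell_t)$ is nondecreasing, and $X_t<\ell_t$ on $E_t$.*

*Proof.* See Appendix A. The conditional laws of $X_t$ are log-concave, which forces them to increase stochastically. ∎

In particular, $X_{t+1}=\ell_t$ on $E_t\setminus E_{t+1}$.

Give each action $a$ an independent copy $X_t(a)$ of the walk. The environment is
$$\tau:=\inf\Big\{t\ge1:\max_aX_t(a)\ge\ell_{t-1}\Big\},\qquad r_t(a):=\big(X_t(a)-X_{t-1}(a)\big)\mathbf 1\{t\le\tau\}.$$
It does not depend on the algorithm. The steps at round $t$ are independent of the pair $(S_t,\mathbf 1\{\tau\ge t\})$, so $\mathbb E\,r_t(S_t)\le B\delta\,\mathbb P(\tau\ge t)$. With $\sigma:=\min(\tau,T)$, it follows that
$$\eta\,V_1(T,n,B)\ge\mathbb E[Z],\qquad\text{where }Z:=\eta\max_aX_\sigma(a)-\kappa\sigma.\tag{4.2}$$

## 4.2 Lower-bounding the 1-regret

The process $W_t:=\lambda^{X_t}b^{-t}$ is a martingale of mean $1$. Define
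$$m_t:=\mathbb E[W_t\mathbf 1_{E_t}],\qquad\mu_t:=\mathbb E[W_t\mid E_t]=u_tb^{-t},\qquad\pi_t:=\mathbb P(E_{t+1}^c\mid E_t),\qquad z_t:=\frac{\lambda^{\ell_t}}{nu_t}.$$
The definition of $\ell_t$ gives $1/B<z_t\le\lambda/B$. Independence of the walks gives
$$\mathbb P(\tau>t+1\mid\tau>t)=(1-\pi_t)^n.\tag{4.3}$$

We first show that $\mu_t$ can fall only in proportion to the chance of stopping.

**Lemma 4.2.** *For all $t$, we have $\mu_t\le1$ and*
$$\ln\frac{\mu_t}{\mu_{t+1}}\le\ln\frac{m_t}{m_{t+1}}\le\frac{n\pi_tz_t}{1-\delta}.$$

*Proof.* By the martingale property and Lemma 4.1,
$$\mu_t=(1-\pi_t)\mu_{t+1}+\pi_t\lambda^{\ell_t}b^{-t-1}.$$
Since $\lambda^{\ell_t}b^{-t-1}\ge\mu_{t+1}$, the sequence $(\mu_t)$ is nonincreasing from $\mu_0=1$. Dividing the identity by $\mu_t$ gives
$$\frac{m_{t+1}}{m_t}=(1-\pi_t)\frac{\mu_{t+1}}{\mu_t}=1-\frac{n\pi_tz_t}{b},$$
which proves the first inequality.

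Next, $\pi_t=\delta\,\mathbb P(X_t=\ell_t-1\mid E_t)\le\delta u_t\lambda^{1-\ell_t}$ by Markov's inequality. So $n\pi_tz_t\le\delta\lambda$. Using $-\ln(1-y)\le y/(1-y)$ and $b-\delta\lambda=1-\delta$, we obtain
$$\ln\frac{m_t}{m_{t+1}}\le\frac{n\pi_tz_t}{b-n\pi_tz_t}\le\frac{n\pi_tz_t}{1-\delta}.\qquad∎$$

The central step is that the gain from stopping pays for this fall. Put $K:=\ln B+1/B+\kappa$ and
$$Y_t:=\begin{cases}\ln(n\mu_t)-K&\text{if }\tau>t,\\ \eta\ell_{\tau-1}-(\tau-1)\ln b&\text{if }\tau\le t.\end{cases}$$

**Lemma 4.3.** $\mathbb E[Y_T]\ge\ln n-K$.

*Proof.* The function $z-\ln z$ is convex. Because $\lambda=1+B\eta$, it takes the same value $\ln B+1/B$ at both ends of $[1/B,\lambda/B]$. Hence $z_t-\ln z_t\le\ln B+1/B$. By (4.1), also $z_t\delta/(1-\delta)\le\frac32\eta\delta\le\kappa$. Adding these inequalities gives
$$\ln z_t+K\ge\frac{z_t}{1-\delta}.\tag{4.4}$$

The increment $Y_{t+1}-Y_t$ equals $0$ if $\tau\le t$, equals $\ln z_t+K$ if $\tau=t+1$, and equals $-\ln(\mu_t/\mu_{t+1})$ if $\tau>t+1$. Write $s:=(1-\pi_t)^n$. By (4.3), (4.4) and Lemma 4.2,
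$$\mathbb E[Y_{t+1}-Y_t\mid\tau>t]\ge\frac{z_t}{1-\delta}\,(1-s-sn\pi_t)\ge0,$$
where the last step uses $1/s\ge1+n\pi_t$. Therefore $\mathbb E[Y_T]\ge Y_0=\ln n-K$. ∎

We also need the environment to stop in time.

**Lemma 4.4.** $\mathbb P(\tau>T)\le\big(ne^{-\kappa T/4}\big)^{1/(3\eta)}$.

*Proof.* See Appendix A. A square-root moment shows that $m_T$ is small, and Lemma 4.2 then shows that $\sum_tn\pi_t$ is large. ∎

It remains to choose $\kappa$.

**Proposition 4.5.** *Let $2\le B\le n$ and $\Lambda:=4\ln n+12\,\eta(B)\ln T$. If $T\ge10\Lambda$, then*
$$V_1(T,n,B)\ge\frac1{\eta(B)}\Big(\ln\frac nB-\frac1B-\frac{\Lambda^2}{T}\Big).$$

*Proof.* Take $\kappa:=\Lambda/T\le1/10$. Lemma 4.4 gives $\mathbb P(\tau>T)\le1/T$.

If $\tau\le T$, then $\max_aX_\tau(a)=\ell_{\tau-1}$. Since $\kappa-\ln b\le\kappa^2/2$,
$$Z=Y_T-\kappa-(\tau-1)(\kappa-\ln b)\ge Y_T-\kappa-T\kappa^2/2.$$
If $\tau>T$, then $Z\ge-\kappa T=-\Lambda$, while $Y_T\le\ln n\le\Lambda/4$ because $\mu_T\le1$. So $Z\ge Y_T-5\Lambda/4$ in this case. By Lemma 4.3,
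$$\mathbb E[Z]\ge\ln n-K-\kappa-\frac{T\kappa^2}2-\frac{5\Lambda}{4T}=\ln\frac nB-\frac1B-\frac{13\Lambda}{4T}-\frac{\Lambda^2}{2T}.$$
The hypothesis forces $T\ge2$, so $\Lambda\ge15\ln2>13/2$. The last two terms therefore total at most $\Lambda^2/T$. Apply (4.2). ∎

**Theorem 4.6 (Main theorem).** *Let $2\le B\le n$ and suppose that $T\ge20\,(4\ln n+12\,\eta(B)\ln T)^2$. Then*
$$\frac{\ln n}{\eta(B)}-1\ \le\ V_1(T,n,B)\ \le\ \frac{H_n-1}{\eta(B)}\ \le\ \frac{\ln n}{\eta(B)}.$$
*In particular, the worst-case expected regret of **FPML**($\eta(B)$) exceeds the minimax regret by at most $1$.*

*Proof.* The upper bound is Theorem 3.4. For the lower bound, Proposition 4.5 applies with $\Lambda^2/T\le1/20$, so it suffices to show that $\ln B+1/B+1/20\le\eta$. The function $\ln(5/4+y)-y$ is decreasing for $y\ge0$, and it exceeds $1/20$ at $y=1/2$. Hence
$$\eta=\ln B+\ln\Big(\eta+\frac1B\Big)\ge\ln B+\ln\Big(\frac54+\frac1B\Big)\ge\ln B+\frac1B+\frac1{20}.\qquad∎$$

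*Remarks.*

1. By (2.3), $\eta(B)\le2\ln n$. For $n\ge3$, the hypothesis therefore holds once $T\ge C(\ln n\ln\ln n)^2$, where $C$ is an absolute constant.
2. For fixed $B$, Proposition 4.5 already gives $V_1\sim(\ln n)/\eta(B)$ when $n\to\infty$ and $T/\ln n\to\infty$.
3. The constant $1$ in the lower bound cannot be reduced uniformly. When $n=B$ the minimax regret is $0$, while $(\ln B)/\eta(B)\to1$.
4. The range of rates in Proposition 3.3 is exact. For $\varepsilon>\eta(B)$, its conclusion would contradict the lower bound for large $n$ and $T$.

A simpler environment gives the order at short horizons.

**Proposition 4.7.** *For $2\le B\le n/2$ and every $T\ge1$,*
$$\frac18\min\Big\{T,\frac{\ln n}{\ln B}\Big\}\le V_1(T,n,B)\le\min\Big\{T,\frac{\ln n}{\ln B}\Big\}.$$

*Proof.* The upper bound follows from Theorem 3.4, (2.3) and $\mathscr R_1\le T$.

Let $d:=\min\{T,\lfloor\log_{2B}n\rfloor\}$. Label the actions by strings in $\{1,\dots,2B\}^d$, using every string at least once. At round $t\le d$, draw a uniform symbol and give reward $1$ to the actions with that symbol in position $t$. All other rewards are $0$. Some action earns $d$, while any algorithm earns at most $d/2$ in expectation. Finally, $\lfloor\log_{2B}n\rfloor\ge\frac12\log_{2B}n\ge\ln n/(4\ln B)$. ∎

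## 4.3 Lower-bounding the N-regret

Now let $\beta:=B/N>1$ and $\eta:=\eta(\beta)$. We reward only one action per round, so that the rewards of the benchmark's actions never overlap.

**Lemma 4.8.** *Let $k:=\lfloor n/N\rfloor$, and let $Z_1,\dots,Z_k$ be independent Poisson variables of mean $\mu>0$. Then*
$$V_N(\infty,n,B)\ge N\Big(\mathbb E\max_{i\le k}Z_i-\beta\mu\Big).$$

*Proof.* Draw a Poisson variable $M$ of mean $n\mu$. In each of the first $M$ rounds, give reward $1$ to one action chosen independently and uniformly. All other rewards are $0$. Any algorithm earns at most $(B/n)\mathbb E[M]=N\beta\mu$ in expectation.

The final totals of the actions are independent Poisson variables of mean $\mu$, and a set earns the sum of its members' totals. Form $N$ disjoint blocks of $k$ actions and let the benchmark take the best action in each block. As $T\to\infty$, its expected reward increases to $N\,\mathbb E\max_iZ_i$. ∎

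**Theorem 4.9.** *For $1\le N<B\le n$, put $L:=\ln(n/N)$. Then*
$$\frac{NL}{\eta}\bigg(1-4\sqrt{\frac{2+\eta}{L}}\bigg)\ \le\ V_N(\infty,n,B)\ \le\ \frac{N(L+1)}{\eta}.\tag{4.5}$$
*Moreover, whenever $N<B\le n/2$,*
$$V_N(\infty,n,B)=\Theta\Big(\frac{N\ln(n/N)}{\ln(B/N)}\Big),\tag{4.6}$$
*with absolute implied constants.*

*Proof outline.* The upper bound follows from Theorem 3.6. For the lower bound, we choose $\mu$ so that some $Z_i$ in Lemma 4.8 is likely to reach $e^\eta\mu$. The full proof is in Appendix A. ∎

By (2.3), the two sides of (4.5) are asymptotically equal whenever $\ln(2B/N)=o(\ln(n/N))$.

# Chapter 5: Discussion and Future Work

## 5.1 Conclusions

With full feedback, a budget of $B\ge2$ actions lets the agent learn at the constant rate $\eta(B)$ with no accumulating cost. The remaining cost is $(\ln n)/\eta(B)$, and beyond a polylogarithmic horizon no algorithm can save more than one further unit of reward. Against sets of $N$ actions, the same function of the ratio $B/N$ gives the leading term.

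## 5.2 Future work

- We do not determine whether $V_1(\infty,n,B)-(\ln n)/\eta(B)$ converges for fixed $B$. We show only that it lies in $[-1,0]$.
- When $T$ is of order $\log n$, our bounds give the order of the regret but not its leading constant.
- For $N\ge2$, the second-order term is open.

# References

[Abe+14] J. Abernethy, C. Lee, A. Sinha and A. Tewari. "Online linear optimization via smoothing". In: *COLT* (2014).

[AWY08] J. Abernethy, M. K. Warmuth and J. Yellin. "Optimal strategies from random walks". In: *COLT* (2008).

[Bha+23] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. "Online learning and bandits with queried hints". In: *ITCS* (2023). arXiv:2211.02703.

[Cho94] K. P. Choi. "On the medians of gamma distributions and an equation of Ramanujan". In: *Proceedings of the AMS* 121 (1994).

[DiG+26] S. Di Gregorio, A. Gupta, S. Leonardi and M. Russo. "Online convex optimization with sublinear noisy probes". arXiv:2606.14640 (2026).

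[DLT07] N. Duffield, C. Lund and M. Thorup. "Priority sampling for estimation of arbitrary subset sums". In: *Journal of the ACM* 54.6 (2007).

[Fal22] D. Falck. *Multitasking Bandits: Learning Fail-Safe Action Combinations*. Master's dissertation, University of Oxford (2022).

[FO22] D. Falck and T. Orton. "Trading off resource budgets for improved regret bounds". In: *NeurIPS* (2022). arXiv:2210.05789.

[Gua26] Y. Guan. "Bandits with probing: optimal coverage and the role of feedback". arXiv:2609.15248 (2026).

[Jos+25] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro. "Learning to answer from correct demonstrations". arXiv:2510.15464 (2025).

[KG71] J. Keilson and H. Gerber. "Some results for discrete unimodality". In: *Journal of the American Statistical Association* 66 (1971).

[KV05] A. Kalai and S. Vempala. "Efficient algorithms for online decision problems". In: *Journal of Computer and System Sciences* 71.3 (2005).

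[LW94] N. Littlestone and M. K. Warmuth. "The weighted majority algorithm". In: *Information and Computation* 108.2 (1994).

[Mos56] L. Moser. "On a problem of Cayley". In: *Scripta Mathematica* 22 (1956).

[SG08] M. Streeter and D. Golovin. "An online algorithm for maximizing submodular functions". In: *NeurIPS* (2008).

# Appendix A: Full Proofs

## Proof of Lemma 4.1

Let $\nu_t$ be the law of $X_t$ given $E_t$. We prove by induction that $\nu_t$ is log-concave with support $\{0,\dots,k\}$ for some $k<\ell_t$, and that $\ell_{t+1}\ge\ell_t$. The claim about $\nu_0$ holds because $X_0=0$ and $\ell_0\ge1$.

Given the claim about $\nu_t$, we have
$$\nu_{t+1}(j)\propto\big((1-\delta)\nu_t(j)+\delta\nu_t(j-1)\big)\mathbf 1\{j<\ell_t\}.$$
Log-concavity of laws supported on integer intervals is preserved by convolution [KG71] and by restriction to an interval. So $\nu_{t+1}$ is log-concave. Its support is $\{0,\dots,k\}$ or $\{0,\dots,k+1\}$, and lies below $\ell_t$.

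For $0\le j\le k$, the ratio $\nu_{t+1}(j)/\nu_t(j)$ is proportional to $1-\delta+\delta\,\nu_t(j-1)/\nu_t(j)$. By log-concavity this is nondecreasing in $j$. Also $\nu_{t+1}(k+1)\ge0=\nu_t(k+1)$. Thus $\nu_{t+1}-\nu_t$ changes sign at most once, from negative to positive, so $\nu_{t+1}$ stochastically dominates $\nu_t$.

It follows that $u_{t+1}\ge u_t$, and hence $\ell_{t+1}\ge\ell_t$. In particular the support of $\nu_{t+1}$ lies below $\ell_{t+1}$, which completes the induction. ∎

## Proof of Lemma 4.4

By Lemma 4.2, the bound $z_t\le\lambda/B$ and (4.1),
$$\ln\frac1{m_T}\le\frac{3\eta}2\sum_{t<T}n\pi_t.$$
Together with (4.3), this gives
$$\mathbb P(\tau>T)\le\exp\Big(-\sum_{t<T}n\pi_t\Big)\le(m_T^2)^{1/(3\eta)}.\tag{A.1}$$

On $E_T$ we have $X_T\le\ell_T-1$, so $W_T\le n\mu_T/B\le n$. Therefore $m_T\le\sqrt n\,\mathbb E\sqrt{W_T}$, and
$$m_T^2\le n\bigg(\frac{(1-\delta+\delta\sqrt\lambda)^2}{b}\bigg)^T=n\bigg(1-\frac{\delta(1-\delta)(\sqrt\lambda-1)^2}{b}\bigg)^T.$$
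Using $\delta(\lambda-1)=\kappa$, $b\le11/10$ and (4.1),
$$\frac{\delta(1-\delta)(\sqrt\lambda-1)^2}{b}=\kappa\cdot\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\cdot\frac{1-\delta}{b}\ge\kappa\cdot\frac3{10}\cdot\frac{24}{25}\cdot\frac{10}{11}\ge\frac\kappa4.$$
So $m_T^2\le ne^{-\kappa T/4}$. Substitute this into (A.1). ∎

## Proof of Theorem 4.9

Write $V:=V_N(\infty,n,B)$ and $\gamma:=\sqrt{(2+\eta)/L}$. The upper bound in (4.5) follows from Theorem 3.6 and $\binom nN\le(en/N)^N$.

**The lower bound in (4.5).** Since $V\ge0$, we may assume $\gamma<1/4$, and then $L>32$. Define
$$\rho:=\eta-1+e^{-\eta},\qquad j:=\lfloor(1-2\gamma)L/\rho\rfloor,\qquad I:=j\rho,\qquad\mu:=je^{-\eta}.$$
As $0<\rho<\eta\le\gamma^2L\le\gamma L$, we have
$$(1-3\gamma)L\le I\le(1-2\gamma)L.$$
In particular $j\ge1$. The equation $e^\eta-1=\beta\eta$ gives
$$I=\eta j-(j-\mu)=\eta(j-\beta\mu).\tag{A.2}$$
The inequality $\tanh(\eta/2)\le\eta/2$ rearranges to $\eta(1-e^{-\eta})\le2\rho$. Hence
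$$j-\mu\le\frac{2I}{\eta},\qquad\eta^2j=\eta I+\eta(j-\mu)\le(2+\eta)I\le\gamma^2L^2.\tag{A.3}$$

Let $Z'$ be Poisson with mean $j$. A Poisson variable with integer mean has that mean as a median [Cho94], so $\mathbb P(Z'\ge j)\ge1/2$. Also $\mathbb E(Z'-j)_+=\frac12\mathbb E|Z'-j|\le\frac12\sqrt j$. Therefore $\mathbb E[Z'-j\mid Z'\ge j]\le\sqrt j$.

By (A.2), the variables of Lemma 4.8 satisfy $\mathbb P(Z_1=i)=e^{-I-\eta(i-j)}\,\mathbb P(Z'=i)$. Sum over $i\ge j$ and apply Jensen's inequality conditionally on $Z'\ge j$. With (A.3) this gives
$$\mathbb P(Z_1\ge j)\ge\tfrac12e^{-I-\eta\sqrt j}\ge\tfrac12e^{-(1-\gamma)L}.$$

Let $w$ be the probability that $Z_1,\dots,Z_{k-1}$ are all below $j$. We have $k-1\ge e^L-2\ge e^L/2$ and $\gamma L\ge2/\gamma$. Using $e^y\ge y^2/2$ and $e^{-y}\le1/y$ for $y>0$,
$$w\le\exp\big(-e^{\gamma L}/4\big)\le\exp\big(-1/(2\gamma^2)\big)\le2\gamma^2\le\gamma/2.$$
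On that event the maximum is still at least $Z_k$, which is independent of the event. Thus $\mathbb E\max_iZ_i\ge(1-w)j+w\mu$. By (A.2) and (A.3),
$$\mathbb E\max_iZ_i-\beta\mu\ge\frac I\eta(1-2w)\ge\frac L\eta(1-3\gamma)(1-\gamma)\ge\frac L\eta(1-4\gamma).$$
Lemma 4.8 now gives (4.5).

**Proof of (4.6).** Assume $B\le n/2$. Then $L\ge\ln2$, so (4.5) gives $V=O(NL/\eta)$. By (2.3), it remains to prove $V=\Omega(NL/\eta)$.

If $\gamma\le1/8$, this follows from (4.5). Otherwise $NL/\eta\le64(N+2N/\eta)$, and it suffices to show that
$$V\ge\frac N2\qquad\text{and}\qquad V\ge\frac N{40\eta}.\tag{A.4}$$

For the first bound, play $N$ rounds, each rewarding one action chosen independently and uniformly. Some $N$-set earns $N$, while any algorithm earns at most $NB/n\le N/2$ in expectation.

If $\beta>5/4$, then $\eta>1/5$, and the second bound follows from the first. Otherwise apply Lemma 4.8 with $\mu:=1/(32(\beta-1)^2)\ge1/2$, noting that $k\ge2$. The difference $D:=Z_1-Z_2$ has $\mathbb E D^2=2\mu$ and $\mathbb E D^4=2\mu+12\mu^2\le16\mu^2$. By Hölder's inequality,
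$$\mathbb E|D|\ge\frac{(\mathbb E D^2)^{3/2}}{(\mathbb E D^4)^{1/2}}\ge\sqrt{\mu/2}.$$
Since $\mathbb E\max(Z_1,Z_2)=\mu+\frac12\mathbb E|D|$, we obtain
$$\frac VN\ge\sqrt{\mu/8}-(\beta-1)\mu=\frac1{32(\beta-1)}\ge\frac1{40\eta}.$$
The last step uses $\eta\ge\ln\beta\ge(\beta-1)/\beta\ge\frac45(\beta-1)$. This proves (A.4) and the theorem. ∎
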